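# Minimax Analysis for Multi-Label Learning: The Tightness of Rademacher Bounds and the Value of Label Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization theory of multi-label learning consists mostly of upper bounds based on the Rademacher complexity. It has been unclear how far such bounds are from the performance of the best learner, and how much label correlations can help. We answer both questions for Hamming loss with $c$ labels, for arbitrary hypothesis classes and without distributional assumptions. First, the worst-case Rademacher complexity exceeds the minimax excess risk by a factor of at most $O(c^{1/4})$, and this factor is attained. On the extremal classes, empirical risk minimization and all other proper learners need $\Omega(\sqrt c)$ times more examples than necessary. Second, restricting each label's predictor to read $k$ labels of the training data costs a factor of $\min\{\sqrt c,c/k\}$ in the worst case, up to one factor of $\log c$ when $k<\sqrt c$. Label correlations can therefore improve a rate of $\sqrt{d/n}$ to $\sqrt{d/(nc)}$, but essentially no further. On some classes, correlations of order up to $\sqrt c$ give none of this improvement.

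## 1. Introduction

In multi-label learning, an instance carries $c$ binary labels and the learner predicts all of them. For $c=1$ the statistical theory is complete up to constants. The minimax excess risk of every class has the order of its worst-case Rademacher complexity, and empirical risk minimization (ERM) attains it (Shalev-Shwartz & Ben-David, 2014). For large $c$, much work has gone into reducing the dependence of Rademacher bounds on $c$ (Maurer, 2016; Lei et al., 2019; Foster & Rakhlin, 2019; Wu & Zhu, 2020; Zhang & Zhang, 2024).

Zhang & Zhang (2024) close their study with two problems that upper bounds cannot settle. The first is to find lower bounds that test whether such analyses are tight. Even an exact evaluation of the Rademacher complexity might give the wrong dependence on $c$. The second concerns label correlations. By analogy with multi-task learning, they suggest that shared structure should make additional labels helpful, with $1/\sqrt{nc}$ as the limit for $n$ examples. The analogy is not a proof, since the labels share their inputs and their noise may be arbitrarily dependent.

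We address both problems for Hamming loss. Write $\mathcal E_n$ for the minimax excess risk of a class and $\mathfrak R_n$ for its worst-case Rademacher complexity. Write $\mathcal E_n^{(k)}$ for the minimax excess risk when each label's predictor may read only $k$ labels of the training data. Our contributions are as follows.

- **A sharp lower bound for every class.** With absolute constants,
$$\max\{\mathfrak R_n^2,\ c^{-1/4}\,\mathfrak R_n\}\ \lesssim\ \mathcal E_n\ \le\ \mathfrak R_n .$$
Both terms on the left are attained. Thus ERM can be polynomially suboptimal in $c$, and the exact exponent is $1/4$.
- **A limit on the value of label correlations.** Every class satisfies $\mathcal E_n^{(k)}\lesssim\min\{\sqrt c\log(2c),c/k\}\,\mathcal E_n$.
- **A matching separation at every order.** For each $k$, there is a class on which ERM beats all learners of order $k$ by a factor $\Omega(\min\{\sqrt c,c/k\})$.

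Section 2 fixes the setting. Section 3 compares the minimax risk with the Rademacher complexity, and Section 4 treats label correlations. Sections 5–7 cover related work, limitations and conclusions. Complete proofs are in the appendix.

## 2. Preliminaries

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. Logarithms are natural unless a base is shown.

### 2.1. Multi-Label Learning

Let $\mathcal X$ be an input space, taken countable to avoid measurability issues, and let $\mathcal Y=\{\pm1\}^c$. For $a,b\in\mathbb R^c$ put $\langle a,b\rangle=\frac1c\sum_ja_jb_j$. The Hamming loss is
$$L(a,y)=\frac1c\sum_{j=1}^c\mathbf 1[a_j\ne y_j]=\frac{1-\langle a,y\rangle}2 .$$
The risk of $f:\mathcal X\to\mathcal Y$ under a distribution $P$ on $\mathcal X\times\mathcal Y$ is $R(f)=\mathbb E\,L(f(x),y)$. A class is any nonempty set $\mathcal H\subseteq\mathcal Y^{\mathcal X}$.

### 2.2. Learners and Minimax Risks

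A learner knows $\mathcal H$. It maps $n$ i.i.d. examples and an independent random seed to a classifier $\hat f:\mathcal X\to\mathcal Y$.

**Definition 2.1** (Minimax excess risk).
$$\mathcal E_n(\mathcal H)=\inf_{\hat f}\sup_P\Big(\mathbb E\,R(\hat f)-\inf_{h\in\mathcal H}R(h)\Big).$$
Restricting the infimum to *proper* learners, for which $\hat f\in\mathcal H$, defines $\mathcal E_n^{\rm prop}(\mathcal H)$.

The next definition is motivated by the division of methods into first-order, second-order and high-order strategies (Zhang & Zhou, 2014).

**Definition 2.2** (Order of a learner). Arrange the training labels in an $n\times c$ matrix. A learner has *order $k$* if each component $\hat f_j$ is computed from the seed, the training inputs and at most $k$ columns of this matrix. The columns may depend on $j$ and may be chosen adaptively. The minimax excess risk over these learners is $\mathcal E_n^{(k)}(\mathcal H)$.

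Binary Relevance has order one. Methods that train separately on disjoint sets of $k$ labels (Tsoumakas et al., 2011) have order $k$. Every learner has order $c$.

### 2.3. Related Complexity Measures

**Definition 2.3** (Worst-case Rademacher complexity). With independent uniform signs $\epsilon_i$,
$$\mathfrak R_n(\mathcal H)=\sup_{(x_i,y_i)_{i\le n}}\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\epsilon_i\langle h(x_i),y_i\rangle .$$

This is twice the worst-case Rademacher complexity of the loss class itself, before any contraction inequality is applied.

**Definition 2.4** (Covering number). For a distribution $Q$ on $\mathcal X$, let $L_Q(f,g)=\mathbb E_{x\sim Q}L(f(x),g(x))$. Then $\mathcal N(\rho,\mathcal H,Q)$ is the least number of closed $L_Q$-balls of radius $\rho$, centered in $\mathcal H$, that cover $\mathcal H$.

**Definition 2.5** (Fat-shattering). A family $(h^\sigma)_{\sigma\in\{\pm1\}^d}$ in $\mathcal H$ *$\gamma$-shatters* the examples $(x_i,y_i)_{i\le d}$ if there are numbers $\theta_i$ with
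$$\sigma_i\big(\langle h^\sigma(x_i),y_i\rangle-\theta_i\big)\ge\gamma\quad\text{for all }\sigma,i.$$
The inputs $x_i$ need not be distinct.

We omit $\mathcal H$ from the notation when it is clear. Standard symmetrization and no-free-lunch arguments give the following fact.

**Proposition 2.6.** *For every class, $\mathfrak R_n/16\le\mathcal E_n^{\rm prop}\le\mathfrak R_n$, and ERM satisfies the upper bound.*

## 3. Lower Bounds Based on the Rademacher Complexity

We first prove two lower bounds on $\mathcal E_n$, then combine them, and finally show that the result cannot be improved.

### 3.1. Two Basic Lower Bounds

The first bound uses noise that is independent across labels.

**Lemma 3.1.** *Let $A=24000$. For every class, every $n$ and $Q$, and every $\rho>40\,\mathcal E_n$,*
$$\log\mathcal N(\rho,\mathcal H,Q)\le A\,nc\,\mathcal E_n^2/\rho .$$

*Proof Sketch.* Apply Fano's inequality inside a ball of radius $2\rho$, and sum over dyadic radii. □

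The second bound uses noise that is shared by all labels.

**Lemma 3.2.** *Suppose that $(h^\sigma)$ $\gamma$-shatters $d$ examples, where $1\le d\le n$ and $\gamma>0$. Suppose also that, for some $h^0:\mathcal X\to\mathcal Y$,*
$$\frac1d\sum_{i=1}^dL(h^\sigma(x_i),h^0(x_i))\le\rho\quad\text{for all }\sigma.$$
*Then $\gamma\le2\rho$ and $\mathcal E_n\gtrsim\gamma^2\rho^{-3/4}\sqrt{d/n}$.*

*Proof Sketch.* Bias the label vector at $x_i$ slightly towards $\sigma_iy_i$. An improper learner can exploit this bias more fully than the hypotheses can, so we add a second bias towards $h^0$. It costs the hypotheses little, because they are close to $h^0$. It makes deviating from $h^0$ unprofitable for the learner unless its posterior for $\sigma_i$ is unusually informative. □

### 3.2. The Fourth-Root Bound

**Theorem 3.3.** *For every $c$, every class and every $n$,*
$$\mathfrak R_n\lesssim\min\big\{c^{1/4}\,\mathcal E_n,\ \sqrt{\mathcal E_n}\big\}.$$

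*Proof Sketch.* By Lemma 3.1, a large part of any shattering family lies in one small ball. That part still shatters a constant fraction of the examples, so Lemma 3.2 applies. This bounds the fat-shattering dimension at every scale. The resulting integral is dominated by the scale $\gamma=c^{-1/4}$, so no logarithm is lost. □

**Remark 3.4.** The exponent can be seen in the case $\rho\approx1$. A $\gamma$-shattered set of size $d$ contributes $\gamma\sqrt{d/n}$ to $\mathfrak R_n$. Shared noise forces excess risk $\gamma^2\sqrt{d/n}$, and independent noise forces $\sqrt{d/(nc)}$. The ratio is at most $\min\{1/\gamma,\gamma\sqrt c\}\le c^{1/4}$.

The second bound in the theorem does not involve $c$. For any family of classes, with any numbers of labels, it shows that $\mathcal E_n\to0$ uniformly over the family if and only if $\mathfrak R_n\to0$ uniformly.

### 3.3. Tightness

**Theorem 3.5.** *There is an absolute constant $C_0$ with the following property. For all $c\ge1$, $d\ge C_0c^2$ and $\gamma\in[c^{-1/4}/6,1/6]$, there is a class on $d$ inputs such that, for every $n\ge d$,*
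$$\mathfrak R_n\ge\frac\gamma4\sqrt{\frac dn}\qquad\text{and}\qquad\mathcal E_n\lesssim\gamma^2\sqrt{\frac dn}.$$

*Proof Sketch.* For each $\sigma\in\{\pm1\}^d$, draw the values $h_j^\sigma(x)$ independently with mean $\gamma\sigma_x$. The mean parts make $\mathfrak R_n$ large. However, a majority vote at each input and label competes with all the mean parts, up to $\gamma^2\sqrt{d/n}$. A hypothesis that does substantially better must owe this to its random part. Few hypotheses can do so, and a truncated correlation statistic lists them. □

Taking $\gamma=c^{-1/4}/6$ and using Proposition 2.6 gives the exact order of the gap.

**Corollary 3.6.** *For all $c$ and $n\ge\lceil C_0c^2\rceil$, with suprema over classes that have at least two members,*
$$\sup_{\mathcal H}\frac{\mathfrak R_n}{\mathcal E_n}=\Theta(c^{1/4}),\qquad\sup_{\mathcal H}\frac{\mathcal E_n^{\rm prop}}{\mathcal E_n}=\Theta(c^{1/4}).$$

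**Remark 3.7.** On the extremal class, a small excess risk $\varepsilon$ is attainable with $O(d/(c\varepsilon^2))$ examples. Every proper learner needs $\Omega(d/(\sqrt c\,\varepsilon^2))$, including regularized ERM over $\mathcal H$ with any regularizer. Taking $n=d$ in Theorem 3.5 shows that the bound $\mathfrak R_n\lesssim\sqrt{\mathcal E_n}$ is also sharp.

## 4. Minimax Analysis for Label Correlations

We now compare learners of bounded order with unrestricted learners.

**Theorem 4.1.** *For every class and all $n,N\ge1$,*
$$\mathcal E_N^{(1)}\lesssim\Big(1+\log(2c)\sqrt{\frac{nc}N}\Big)\mathcal E_n .$$
*Moreover, for $1\le k\le c$,*
$$\mathcal E_n^{(k)}\lesssim\min\{\sqrt c\,\log(2c),\ c/k\}\,\mathcal E_n .$$

*Proof Sketch.* Build one chain of covers of $\mathcal H$ from the inputs alone. Each label runs ERM with a penalty equal to its share of the length of the chain. Lemma 3.1 bounds the average penalty. The factor $c/k$ comes from splitting the labels into blocks. □

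**Theorem 4.2.** *There is an absolute constant $C_0$ with the following property. For all $1\le k\le c$ and $d\ge C_0c^2$, there is a class on $d$ inputs such that, for every $n\ge d$,*
$$\mathcal E_n^{(k)}\gtrsim\sqrt{\frac dn}\qquad\text{and}\qquad\mathcal E_n\le\mathfrak R_n\lesssim\max\Big\{\frac1{\sqrt c},\frac kc\Big\}\sqrt{\frac dn}.$$

*Proof Sketch.* Every label equals a common sign pattern $\sigma$ times a mask, and the mask is selected by a short hash of $\sigma$. Any $k$ masks reveal only a small part of $\sigma$, and shared noise makes $k$ labels otherwise no more informative than one. Over all $c$ labels, very few hypotheses can align their masks with any given noise. □

**Remark 4.3.** For $k\le\sqrt c$, ERM attains $\sqrt{d/(nc)}$ on this class under arbitrary dependence between labels, while every learner of order $k$ stays at $\sqrt{d/n}$. Conversely, on any class, a first-order learner with $O(nc\log^2(2c))$ examples matches the optimal $n$-example excess risk up to a constant factor.

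This establishes the $1/\sqrt{nc}$ limit suggested by Zhang & Zhang (2024), up to a logarithm, as a statement relative to first-order learning. The relative form is the one that can be attained. If two hypotheses differ on a constant fraction of the labels at some input, then Lemma 3.2 with $d=1$ already gives $\mathcal E_n\gtrsim1/\sqrt n$.

## 5. Comparison with Related Work

The closest general result is due to Raman et al. (2024), who show that a multi-label class is learnable if and only if each component class is. They leave optimal sample complexity open. Combined with binary VC theory, their reduction bounds both $\mathfrak R_n/\mathcal E_n$ and $\mathcal E_n^{(1)}/\mathcal E_n$ by $O(c)$. We obtain the optimal exponents $1/4$ and $1/2$. Our $c/k$ bound is their reduction applied to blocks.

Reeve & Kabán (2020) prove multi-output bounds that are optimal in the worst case over classes of a given complexity. Bello et al. (2020) give Hamming-loss lower bounds for factor-graph predictors. Theorem 3.3 instead compares the complexity of each class with that class's own minimax risk. Gains from sharing are classical in multi-task learning (Baxter, 2000; Maurer & Pontil, 2016), where the tasks have independent samples.

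Zhang & Zhang (2024, Remark 3.8) state an $\widetilde O(1/\sqrt{nc})$ bound for surrogate Hamming loss over general bounded classes. It rests on their inequality (11), which moves a supremum outside an expectation. That inequality fails for the class of all sign-valued functions on $n$ inputs, whose complexity is 1. We do not use it.

In multiclass learning, uniform convergence and proper learning can fail altogether as the number of classes grows (Daniely et al., 2015; Daniely & Shalev-Shwartz, 2014). Near-optimal rates are given by Cohen et al. (2025) and Pabbaraju (2026). Those results apply to Subset loss. Remark 3.4 shows that this total failure cannot occur in agnostic learning with Hamming loss.

Several ingredients are borrowed:

- Lemma 3.1 is the local-entropy form of Fano's method (Yang & Barron, 1999).
- Outputs that encode the hypothesis appear in the multiclass constructions just cited.
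- The small advantage gained by memorization is familiar from weak learning (Goldman et al., 1995).
- Chaining on a double sample appears in Audibert & Bousquet (2007).
- The masks in Theorem 4.2 are modeled on secret sharing (Shamir, 1979).

## 6. Discussion

The results concern expected Hamming risk in the worst case over distributions. The extremal classes are random constructions, and we make no claim about computational efficiency. Whether common parametric classes show the same gaps is open.

Definition 2.2 counts all labels that influence one prediction. An ensemble that votes over many overlapping small label sets can therefore have large order. Also, the first-order learner of Theorem 4.1 uses its knowledge of the whole class to set its penalties, so it differs from plain label-wise ERM.

One quantitative gap remains. We do not know whether the factor $\log(2c)$ in Theorem 4.1 is necessary for $k<\sqrt c$.

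## 7. Conclusion

For Hamming loss, the Rademacher complexity determines the minimax excess risk of every class up to a factor of order $c^{1/4}$, and no better. Reading all labels improves on reading $k$ of them by at most $\min\{\sqrt c,c/k\}$, up to one logarithm, and this gain is attained. The corresponding exponents for Ranking loss and Macro-Averaged AUC remain to be found.

## References

Audibert, J.-Y. and Bousquet, O. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 8, 2007.

Baxter, J. A model of inductive bias learning. *JAIR*, 12, 2000.

Bello, K., Ghoshal, A., and Honorio, J. Minimax bounds for structured prediction based on factor graphs. *AISTATS*, 2020.

Cohen, A., Erez, L., Hanneke, S., Koren, T., Mansour, Y., Moran, S., and Zhang, Q. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659, 2025.

Daniely, A. and Shalev-Shwartz, S. Optimal learners for multiclass problems. *COLT*, 2014.

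Daniely, A., Sabato, S., Ben-David, S., and Shalev-Shwartz, S. Multiclass learnability and the ERM principle. *JMLR*, 16, 2015.

Foster, D. J. and Rakhlin, A. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

Goldman, S. A., Kearns, M. J., and Schapire, R. E. On the sample complexity of weakly learning. *Information and Computation*, 117, 1995.

Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 69, 1995.

Lei, Y., Dogan, Ü., Zhou, D.-X., and Kloft, M. Data-dependent generalization bounds for multi-class classification. *IEEE Trans. Inf. Theory*, 65, 2019.

Maurer, A. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

Maurer, A. and Pontil, M. Bounds for vector-valued function estimation. arXiv:1606.01487, 2016.

Pabbaraju, C. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

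Raman, V., Subedi, U., and Tewari, A. A characterization of multioutput learnability. *JMLR*, 25, 2024.

Reeve, H. W. J. and Kabán, A. Optimistic bounds for multi-output prediction. arXiv:2002.09769, 2020.

Rudelson, M. and Vershynin, R. Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics*, 164, 2006.

Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning*. Cambridge University Press, 2014.

Shamir, A. How to share a secret. *Communications of the ACM*, 22, 1979.

Tsoumakas, G., Katakis, I., and Vlahavas, I. Random $k$-labelsets for multilabel classification. *IEEE TKDE*, 23, 2011.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wu, G. and Zhu, J. Multi-label classification: do Hamming loss and subset accuracy really conflict with each other? *NeurIPS*, 2020.

Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

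Zhang, M.-L. and Zhou, Z.-H. A review on multi-label learning algorithms. *IEEE TKDE*, 26, 2014.

Zhang, Y.-F. and Zhang, M.-L. Generalization analysis for multi-label learning. *ICML*, 2024.

## A. Appendix Outline

Appendix B states the external tools and proves Proposition 2.6. Appendices C and D prove the results of Sections 3 and 4. Throughout, $a\cdot b$ is the *unnormalized* entrywise inner product of vectors or matrices, and $\|a\|=\sqrt{a\cdot a}$. The sign of zero is an independent fair coin.

## B. Preliminaries

Besides textbook inequalities, we use three results.

**Lemma B.1** (Rudelson & Vershynin, 2006, Theorem 1.2, combined with Dudley's entropy bound). *Fix $n$ examples. Let $v(\gamma)$ be the largest size of a subsequence that is $\gamma$-shattered by a family in $\mathcal H$. Then*
$$\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_i\epsilon_i\langle h(x_i),y_i\rangle\lesssim\int_0^1\sqrt{v(\gamma)/n}\,d\gamma .$$

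**Lemma B.2** (Haussler, 1995). *A binary class $\mathcal G$ of VC dimension $v$ satisfies $\log\mathcal N(\rho,\mathcal G,Q)\lesssim v\log(2/\rho)$ for all $Q$ and $0<\rho\le1$.*

**Lemma B.3** (Vershynin, 2018, Theorem 8.3.23). *Let $\mu$ be a distribution on a finite set, and consider a family of subsets of VC dimension $v\ge1$. For each $q$ there are $q$ points whose empirical measure is within $C\sqrt{v/q}$ of $\mu$ on every set of the family.*

**Proof of Proposition 2.6.** The upper bound is the usual symmetrization bound for ERM.

For the lower bound, take a sample attaining $\mathfrak R_n$; one exists because only finitely many values are possible. Repeat each example eight times to obtain $(x_i,y_i)_{i\le8n}$. Draw $\sigma\in\{\pm1\}^{8n}$ uniformly, and let $P_\sigma$ output $(x_i,\sigma_iy_i)$ for a uniform index $i$.

A sum of eight uniform signs has expected absolute value at least 2. Jensen's inequality, conditional on the signs of these sums, gives
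$$\mathbb E\sup_h\frac1{8n}\sum_i\sigma_i\langle h(x_i),y_i\rangle\ge\frac{\mathfrak R_n}4 .$$
For the output of a proper learner, unseen indices contribute zero to this average in expectation. At most $n$ indices are seen, and $n\mathfrak R_n$ is nondecreasing in $n$, so the seen indices contribute at most $\mathfrak R_n/8$. The expected excess risk is half the difference, hence at least $\mathfrak R_n/16$. □

## C. Lower Bounds Based on the Rademacher Complexity

### C.1. Proof of Lemma 3.1

Fix $\varepsilon$ with $\mathcal E_n<\varepsilon<\rho/40$, and a learner whose expected excess risk is always at most $\varepsilon$. Let $h^1,\dots,h^M\in\mathcal H$, with $M\ge2$, lie in a ball of radius $2\rho$ and have pairwise distances greater than $\rho$.

Set $\beta=20\varepsilon/\rho\le1/2$. Under $P_a$, draw $x\sim Q$ and then independent labels $y_j$ with means $\beta h_j^a(x)$. The excess risk of any $f$ is $\beta L_Q(f,h^a)$. By Markov's inequality, the hypothesis nearest to $\hat f$ is $h^a$ with probability at least $9/10$.

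Since $\beta\log\frac{1+\beta}{1-\beta}\le3\beta^2$ and pairwise distances are at most $4\rho$,
$$\mathrm{KL}(P_a^n\|P_b^n)\le12nc\beta^2\rho .$$
Fano's inequality now gives
$$0.4\log M\le0.9\log M-0.326\le12nc\beta^2\rho,$$
so $\log M\le12000\,nc\,\varepsilon^2/\rho$.

A maximal separated subset of a ball covers that ball. Therefore
$$\log\mathcal N(\rho,\mathcal H,Q)\le\log\mathcal N(2\rho,\mathcal H,Q)+12000\,nc\,\varepsilon^2/\rho .$$
Iterate until the radius is at least 1, sum the geometric series, and let $\varepsilon\downarrow\mathcal E_n$. □

In particular, $\mathcal E_n=0$ forces $|\mathcal H|=1$, where Theorems 3.3 and 4.1 are trivial. Their proofs assume $\mathcal E_n>0$.

### C.2. Proof of Lemma 3.2

Let $\sigma$ be uniform. Shattering implies $\gamma\le1$ and
$$\mathbb E_\sigma\frac1d\sum_i\sigma_i\langle h^\sigma(x_i)-h^0(x_i),y_i\rangle\ge\gamma.\tag{1}$$
For sign vectors $a,b,y$, we have $|\langle a-b,y\rangle|\le2L(a,b)$ and $\langle a-b,b\rangle=-2L(a,b)$. The first relation and (1) give $\gamma\le2\rho$. Put
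$$\tau=\frac\gamma{4\rho}\le\frac12,\qquad r=\frac nd\ge1,\qquad\beta=\frac{(\gamma\tau^3)^{1/4}}{10\sqrt r}.$$

**Step 1: the distributions.** To draw from $P_\sigma$, choose $i\in[d]$ uniformly. Draw independent signs $\zeta,\zeta'$ with means $\beta\sigma_i$ and $\beta\tau$. A fair coin decides whether to output $(x_i,\zeta y_i)$ or $(x_i,\zeta'h^0(x_i))$. Then $R(h^0)-R(f)=\frac\beta4G_\sigma(f)$, where
$$G_\sigma(f)=\frac1d\sum_i\big\langle f(x_i)-h^0(x_i),\ \sigma_iy_i+\tau h^0(x_i)\big\rangle .$$
By (1), $\mathbb E\,G_\sigma(h^\sigma)\ge\gamma-2\tau\rho=\gamma/2$.

**Step 2: the learner.** Condition on the seed and on all indices, signs and coins used to generate the sample. Let $Y_i$ be the sum of the signs $\zeta$ over the draws with index $i$. The posterior mean of $\sigma_i$ is $Z_i=\tanh(Y_i\operatorname{artanh}\beta)$, so $|Z_i|\le2\beta|Y_i|$. The conditional mean of the $i$-th summand of $G_\sigma(\hat f)$ is at most
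$$2L(\hat f(x_i),h^0(x_i))\,(|Z_i|-\tau)\le2(|Z_i|-\tau)_+\le2Z_i^4/\tau^3 .$$

Given $\sigma$, the variable $Y_i$ is a sum of $n$ i.i.d. terms in $[-1,1]$, each with second moment $1/d$. Its mean has absolute value $\beta r\le\sqrt r$. Its fourth central moment is at most $3r^2+4r\le7r^2$. Hence $\mathbb EY_i^4\le64r^2$, and
$$\mathbb E\,G_\sigma(\hat f)\le2048\,\beta^4r^2/\tau^3\le\gamma/4 .$$

The excess risk, averaged over $\sigma$, is therefore at least $\beta\gamma/16\gtrsim\gamma^2\rho^{-3/4}\sqrt{d/n}$. □

### C.3. Proof of Theorem 3.3

Write $\mathcal E=\mathcal E_n$ and fix $n$ examples. Let $\gamma>820\,\mathcal E$ and suppose that $d=v(\gamma)\ge1$. Take a shattering family $(h^\sigma)$, and let $Q$ be the empirical distribution of the $d$ shattered inputs. Set
$$\rho=\max\{41\,\mathcal E,\ 4Anc\,\mathcal E^2/d\}.$$

**Step 1: localization.** Lemma 3.1 gives $\mathcal N(\rho,\mathcal H,Q)\le e^{d/4}$. So some ball of radius $\rho$, with center $h^0$, contains $h^\sigma$ for at least $2^de^{-d/4}\ge2^{d/2}$ values of $\sigma$.

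We have $\sum_{i\le d/10}\binom di\le2^{0.47d}$. By the Sauer–Shelah lemma, these values of $\sigma$ realize all sign patterns on some index set $I$ with $|I|>d/10$. The corresponding hypotheses $\gamma$-shatter the examples in $I$. Their average distance from $h^0$ on $I$ is at most $\rho'=\min\{1,10\rho\}$.

**Step 2: one scale.** Lemma 3.2 gives $\gamma\le20\rho$, and hence $\rho>41\,\mathcal E$. With $u=\sqrt{d/n}/\mathcal E$, it follows that $\rho=4Ac/u^2$. Lemma 3.2 also gives
$$u\gamma^2\lesssim(\rho')^{3/4}\lesssim\min\{1,(c/u^2)^{3/4}\}.$$
Solving for $u$,
$$\sqrt{v(\gamma)/n}\lesssim\mathcal E\,\min\{\gamma^{-2},\ c^{3/10}\gamma^{-4/5}\}\qquad(\gamma>820\,\mathcal E).\tag{2}$$

**Step 3: all scales.** Always $v(\gamma)\le n$, so the scales below $820\,\mathcal E$ contribute $O(\mathcal E)$ to the integral in Lemma B.1. By (2),
$$\mathfrak R_n\lesssim\mathcal E+\mathcal E\int_0^{c^{-1/4}}c^{3/10}\gamma^{-4/5}\,d\gamma+\mathcal E\int_{c^{-1/4}}^\infty\gamma^{-2}\,d\gamma=(1+6c^{1/4})\,\mathcal E .$$
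Similarly,
$$\mathfrak R_n\lesssim\mathcal E+\int_0^\infty\min\{1,\mathcal E\gamma^{-2}\}\,d\gamma\lesssim\sqrt{\mathcal E}.\qquad\square$$

### C.4. Proof of Theorem 3.5

**Step 1: the class.** Let $\mathcal X=[d]$, and identify classifiers with $d\times c$ sign matrices. For $\sigma\in\{\pm1\}^d$, draw all entries $h_{xj}^\sigma$ independently with mean $\gamma\sigma_x$. Put
$$w_{xj}^\sigma=h_{xj}^\sigma-\gamma\sigma_x,\qquad M=\lceil c\log(3\sqrt c)\rceil+2.$$
With positive probability both of the following hold.

- **(a)** For every $z\in\mathbb R^{d\times c}$, fewer than $M$ values of $\sigma$ satisfy $w^\sigma\cdot z>4\sqrt d\,\|z\|$.
- **(b)** The average of $\sigma_xh_{xj}^\sigma$ over all $\sigma,x,j$ is at least $\gamma/2$.

For (a), take a $c^{-1/2}$-net of the unit sphere with at most $(3\sqrt c)^{dc}$ points. Since $\|w^\sigma\|\le2\sqrt{dc}$, a violation yields a net point $z$ with $w^\sigma\cdot z>2\sqrt d$ for $M$ values of $\sigma$. These events are independent, and each has probability at most $e^{-2d}$ by Hoeffding's inequality. So (a) fails with probability at most
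$$(3\sqrt c)^{dc}(2^de^{-2d})^M\le e^{-2d}.$$
By Chebyshev's inequality, (b) fails with probability at most $4/(\gamma^22^ddc)\le144/(2^dd)$. For large $C_0$ the two probabilities sum to less than 1. Fix a class $\mathcal H=\{h^\sigma\}$ satisfying (a) and (b).

**Step 2: its Rademacher complexity.** Repeat each input $r=\lfloor n/d\rfloor$ times, with the all-ones label vector. Let $\xi_x$ be the sum of the Rademacher signs at $x$, and choose $\sigma_x=\operatorname{sign}\xi_x$. This $\sigma$ is uniform and independent of $(|\xi_x|)_x$. Khintchine's inequality gives $\mathbb E|\xi_x|\ge\sqrt{r/2}$. By (b) and the monotonicity of $n\mathfrak R_n$,
$$n\mathfrak R_n\ge\sqrt{r/2}\;\gamma d/2\ge\gamma\sqrt{nd}/4 .$$

**Step 3: the learner.** Let $\nu=n/16$. From the first half of the sample, take four batches whose sizes are independent Poisson variables with mean $\nu$. They fail to fit with probability at most $4/n$. At this additive cost we may analyze them as if the supply of examples were unlimited.

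Let $Y_{xj}^b$ be the sum of label $j$ over the examples of batch $b$ with input $x$. Define
$$g^b=\operatorname{sign}Y^b\quad(b=1,2,3),\qquad Z_{xj}=(1-g_{xj}^1g_{xj}^2)\,Y_{xj}^4/\nu .$$
The candidates are $g^3$ and the $M$ hypotheses with the largest values of $w^\sigma\cdot Z$. The learner returns the candidate with the least loss on the second half of the sample.

**Step 4: one entry.** Fix $P$. Let $p_x$ be the probability of $x$, and let $m_{xj}=p_x\mathbb E[y_j\mid x]$. Then
$$R(f)=\frac12-\frac{f\cdot m}{2c}.$$
Put $s_x=\max\{1/\nu,\sqrt{p_x/\nu}\}$. Fix $(x,j)$, drop the subscripts, and define $a=|\mathbb Eg^1|$.

We claim that $\mathbb Eg^1$ has the sign of $m$ and that
$$a\ge\tfrac13\min\{1,|m|/s\}.\tag{3}$$
By symmetry, assume $m\ge0$. The variable $Y=Y^1$ is a difference of independent Poisson variables with means $\nu(p\pm m)/2$. Thus $\Pr(Y=y)\ge\Pr(Y=-y)$ for $y>0$. With $t=1/(\nu s)$, it follows that
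$$\mathbb Eg^1\ge\mathbb E\sin(tY)=e^{-\nu p(1-\cos t)}\sin(\nu m\sin t).$$
We have $t\le1$ and $\nu pt^2\le1$. For $m\le s$, the right side is therefore at least $e^{-1/2}(0.84)^2m/s\ge m/(3s)$. For $m>s$, use that $Y$ is stochastically increasing in $m$. This proves (3).

By independence of the batches,
$$\bar Z:=\mathbb EZ=(1-a^2)m,\qquad\mathbb EZ^2=2(1-a^2)(m^2+p/\nu).$$
Chebyshev's inequality gives $(1-a)m^2\le2p/\nu$. Hence
$$\mathbb EZ^2\le10p/\nu.\tag{4}$$

An entry $h=w+\gamma\sigma_x$ of any hypothesis satisfies
$$hm=w\bar Z+\gamma\sigma_x\bar Z+ha^2m\le w\bar Z+a|m|+\big(\gamma(1-a^2)+a^2-a\big)|m| .$$
The last bracket equals $(1-a)(\gamma(1+a)-a)$, which is at most $(2\gamma-a)_+$. If $a<2\gamma\le1/3$, then (3) gives $|m|<6\gamma s$. In all cases,
$$hm\le w\bar Z+a|m|+12\gamma^2s.\tag{5}$$

**Step 5: all entries.** Let $h^\sigma$ minimize the risk in $\mathcal H$. Since $n\ge d$, we have $\sum_xs_x\le d/\nu+\sqrt{d/\nu}\le20\sqrt{d/n}$. Summing (5),
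$$h^\sigma\cdot m\le w^\sigma\cdot\bar Z+\mathbb E[g^3\cdot m]+240\,\gamma^2c\sqrt{d/n}.$$

Let $V$ be the largest value of $f\cdot m$ over the candidates, and condition on $Z$. If $h^\sigma$ is listed, then $V\ge h^\sigma\cdot m$. If it is not, then (a) gives $w^\sigma\cdot Z\le4\sqrt d\|Z\|$. Also $\mathbb E[V\mid Z]\ge\mathbb E[g^3\cdot m]$, because $g^3$ is independent of $Z$. Combining the two cases,
$$h^\sigma\cdot m-\mathbb EV\le4\sqrt d\,\mathbb E\|Z\|+\mathbb E|w^\sigma\cdot(Z-\bar Z)|+240\,\gamma^2c\sqrt{d/n}.$$

By (4), $\mathbb E\|Z\|\le\sqrt{10c/\nu}$. Poisson sampling makes the rows of $Z$ independent, so
$$\operatorname{Var}(w^\sigma\cdot Z)\le\sum_x(2c)^2\,10p_x/\nu=40c^2/\nu.$$
Selecting among $M+1$ candidates on fresh data costs $O(\sqrt{\log(M+1)/n})$ in expectation. Dividing by $2c$ and adding the costs gives
$$\mathcal E_n\lesssim\sqrt{\frac d{nc}}+\gamma^2\sqrt{\frac dn}+\sqrt{\frac{\log(M+1)}n}.$$
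Finally, $\log(M+1)\lesssim c\le d/c$ and $c^{-1/2}\le36\gamma^2$. □

## D. Minimax Analysis for Label Correlations

### D.1. Proof of Theorem 4.1

Write $\mathcal E=\mathcal E_n(\mathcal H)$.

**Step 1: blocks.** For $B\subseteq[c]$, let $\mathcal H_B$ be the restriction of $\mathcal H$ to the labels in $B$. Given examples for $\mathcal H_B$, fill in the other labels with fair coins and run a learner for $\mathcal H$. Every classifier has error $1/2$ on the added labels, so
$$\mathcal E_n(\mathcal H_B)\le\frac c{|B|}\,\mathcal E.\tag{6}$$
Partition the labels into $\lceil c/k\rceil$ blocks of size at most $k$, and learn each block separately. Block $B$ has weight $|B|/c$ in the loss, so $\mathcal E_n^{(k)}\le\lceil c/k\rceil\,\mathcal E$.

It remains to bound $\mathcal E_N^{(1)}$. The case $N=n$ then gives the other term of the minimum.

**Step 2: a first-order learner.** We may assume $\mathcal E<1/40$. Let $J\ge0$ be the largest integer with $2^{-J}>40\,\mathcal E$. For $1\le l\le J$, let $D_l>0$ bound $\log\mathcal N(2^{-l},\mathcal H,Q)$ for all $Q$. Put $r=\lceil N/2\rceil$ and $\lambda_l=\sqrt{2^lD_l/r}$.

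To predict at $x$, set $x_{2r}=x$ and let $Q$ be the empirical distribution of $x_1,\dots,x_{2r}$. Using only $Q$, choose minimal $2^{-l}$-covers $\mathcal C_l\subseteq\mathcal H$ for $0\le l\le J$. The cover $\mathcal C_0$ is a singleton. Give each $g\in\mathcal C_l$ a parent $\pi g\in\mathcal C_{l-1}$ within distance $2^{1-l}$.

For $g\in\mathcal C_J$, let $g^l$ be its ancestor in $\mathcal C_l$. Define
$$\delta_j(g,g')=Q(g_j\ne g_j'),\qquad\operatorname{pen}_j(g)=\sum_{l=1}^J\lambda_l\,\delta_j(g^l,g^{l-1}).$$
Let $\hat R_j$ be the error rate for label $j$ on examples $1,\dots,r$. Choose $\hat g^{(j)}\in\mathcal C_J$ to minimize $\hat R_j+\operatorname{pen}_j$, with ties resolved by an order depending only on $Q$. Predict its $j$-th component at $x$. This reads only column $j$.

**Step 3: its risk.** Treat the test example as example $2r$. Let $\hat R_j'$ be the error rate for label $j$ on examples $r+1,\dots,2r$, and let $\Delta_j=\hat R_j'-\hat R_j$. Permuting the last $r$ examples does not change $\hat g^{(j)}$. The expected test error for label $j$ is therefore $\mathbb E\hat R_j'(\hat g^{(j)})$.

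Fix $h\in\mathcal H$, and let $g^*\in\mathcal C_J$ be nearest to $h$. By the choice of $\hat g^{(j)}$,
$$\hat R_j'(\hat g^{(j)})\le\hat R_j(g^*)+\operatorname{pen}_j(g^*)+\max_{g\in\mathcal C_J}\big[\Delta_j(g)-\operatorname{pen}_j(g)\big].\tag{7}$$
Average over $j$ and take expectations. By exchangeability, the first term contributes at most $R(h)+2^{-J}$. The second contributes at most $\sum_l\lambda_l2^{1-l}$.

For the third term, telescope along the chain. The root has $\mathbb E\Delta_j(g^0)=0$. Condition on the unordered pairs formed by examples $i$ and $r+i$, which fixes $Q$. For $g\in\mathcal C_l$,
$$\Delta_j(g)-\Delta_j(\pi g)=\frac1r\sum_{i=1}^r\epsilon_ib_i,\qquad\sum_ib_i^2\le4r\,\delta_j(g,\pi g),$$
with fixed $b_i$ and independent uniform signs $\epsilon_i$. Let
$$X_g=\Delta_j(g)-\Delta_j(\pi g)-\lambda_l\delta_j(g,\pi g).$$
Hoeffding's lemma gives $\mathbb E\exp(\lambda_lrX_g/2)\le1$. Hence $\mathbb E\max_{g\in\mathcal C_l}X_g\le2D_l/(\lambda_lr)$. Substituting into (7),
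$$\mathcal E_N^{(1)}\le2^{-J}+4\sum_{l=1}^J\sqrt{2^{-l}D_l/r}.\tag{8}$$

**Step 4: the entropy sum.** We have $2^{-J}\le80\,\mathcal E$. Lemma 3.1 permits $D_l=Anc\,\mathcal E^22^l$, so each term of the sum is $O(\mathcal E\sqrt{nc/N})$. If $\mathcal E\ge1/(200c)$, then $J\le\log_2(5c)$ and we are done.

Otherwise, (6) gives $\mathcal E_n(\mathcal H_{\{j\}})\le c\,\mathcal E<1/200$ for each $j$. Suppose that $\mathcal H_{\{j\}}$ shatters $v$ inputs. By Hoeffding's inequality, its covering number at radius $1/5$ under the uniform distribution on these inputs is at least $e^{0.18v}$. Lemma 3.1, applied to this one-label class, gives $v\lesssim nc^2\mathcal E^2$.

Cover each component at radius $2^{-l-1}$ using Lemma B.2. Choosing one hypothesis from each nonempty product cell gives a $2^{-l}$-cover of $\mathcal H$. So we may also take $D_l\lesssim nc^3\mathcal E^2l$. With the smaller of the two choices, the sum in (8) is at most a constant times
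$$\mathcal E\sqrt{\frac{nc}N}\sum_{l\ge1}\min\{1,c\sqrt{l2^{-l}}\}\lesssim\mathcal E\sqrt{\frac{nc}N}\,\log(2c).\qquad\square$$

### D.2. Proof of Theorem 4.2

**Step 1: masks.** Put $q=\lfloor e^{d/(40k)}\rfloor$ and $b=d/(100k)$. Halfspaces in $\mathbb R^d$ have VC dimension $d+1$. Since $d/k\ge\sqrt{C_0d}$, we have $C\sqrt{(d+1)/q}\le e^{-b}$ for large $C_0$.

By Lemma B.3 there are masks $s(1),\dots,s(q)\in\{\pm1\}^d$ whose empirical measure is within $e^{-b}$ of the uniform measure on every halfspace. Let $u$ be uniform in $[q]$. Integrating tail probabilities gives, for all $z\in\mathbb R^d$,
$$\mathbb E_ue^{s(u)\cdot z}\le e^{\|z\|^2/2}+e^{\|z\|_1-b}\le e^{\psi(z)},\qquad\psi(z)=1+\frac{\|z\|^2}2+(\|z\|_1-b)_+.\tag{9}$$

Let $\mathcal X=[d]$. Draw independent uniform indices $u_{\sigma j}\in[q]$ for $\sigma\in\{\pm1\}^d$ and $j\in[c]$. The class consists of the matrices
$$h_{xj}^\sigma=\sigma_x\,s_x(u_{\sigma j}).$$

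**Step 2: learners of order $k$.** This step holds for every realization of the indices. Let $\sigma$ be uniform and $\beta=\sqrt{d/(20n)}$. Under $P_\sigma$, the input is uniform and $y=\zeta h^\sigma(x)$, where the single sign $\zeta$ has mean $\beta$. The excess risk of $f$ is $\beta$ times the fraction of entries on which it differs from $h^\sigma$.

Fix a label $j$ and the seed. Let $T=(x_i,\zeta_i\sigma_{x_i})_{i\le n}$. Comparison with the uniform distribution gives $I(\sigma;T)\le n\beta^2=d/20$.

Column $j'$ of the training labels is determined by $T$ and $u_{\sigma j'}$. Let $U$ list the values $u_{\sigma j'}$ of the columns read for $\hat f_j$, in order and padded to length $k$, followed by $u_{\sigma j}$. The pair $(T,U)$ determines the adaptive choices one after another. It therefore determines the estimates $\hat\sigma_x=\hat f_j(x)\,s_x(u_{\sigma j})$. Since the coordinates of $\sigma$ are independent,
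$$\sum_xI(\sigma_x;\hat\sigma_x)\le I(\sigma;T,U)\le\frac d{20}+(k+1)\log q\le\frac d{10}.$$

The binary entropy of $1/4$ is below $\log2-0.13$. By Fano's inequality and concavity, the average probability that $\hat\sigma_x\ne\sigma_x$ is at least $1/4$. This event is exactly $\hat f_j(x)\ne h_{xj}^\sigma$. Averaging over $j$ gives $\mathcal E_n^{(k)}\ge\beta/4$.

**Step 3: finitely many Gaussian processes.** Let $K=d2^c$. Let $\Omega$ be the set of nonnegative weight functions on $\mathcal X\times\mathcal Y$ with values in $K^{-1}\mathbb Z$ and total weight at most 2. Then $|\Omega|\le\binom{3K}K\le8^K$. For $\omega\in\Omega$ and independent standard Gaussians $G_{xy}$, define
$$\xi_{xj}=\sum_y\sqrt{\omega(x,y)}\,G_{xy}\,y_j.$$

Given any sample, replace its Rademacher signs by Gaussians, at a cost of a factor $\sqrt{\pi/2}$. Merge equal examples and round their frequencies up to multiples of $1/K$. Rounding adds an independent centered process, which cannot decrease an expected maximum. Hence, for every $n$,
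$$\mathfrak R_n\le\frac{\sqrt{\pi/2}}{c\sqrt n}\max_{\omega\in\Omega}\mathbb E\max_\sigma h^\sigma\cdot\xi.\tag{10}$$

**Step 4: few exceptional hypotheses.** Fix $\omega$ and put $\lambda=\min\{\sqrt{d/c},\,b/\sqrt{2d}\}$. Each column $\xi_j$ has independent centered coordinates with total variance at most 2. Thus $\mathbb E\|\xi_j\|_1\le\sqrt{2d}\le b/\lambda$ and $\operatorname{Var}\|\xi_j\|_1\le2$. For $\Psi=\sum_j\psi(\lambda\xi_j)$, it follows that
$$\mathbb E\Psi\le c(1+\lambda^2+\sqrt2\lambda)\le4d.$$

Define $W_\sigma=\mathbb E_\xi\exp(\lambda h^\sigma\cdot\xi-\Psi)$. As functions of the random indices, these variables are independent. The function $\psi$ is invariant under sign changes, so (9) gives $\mathbb EW_\sigma\le1$.

Call $\sigma$ *exceptional* for $\omega$ if $W_\sigma>e^{2d}$, and let $M=3\cdot2^c$. The probability that some $\omega$ has at least $M$ exceptional values is at most
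$$8^K(2^de^{-2d})^M\le8^Ke^{-3K}<1.$$
Fix indices for which this does not happen.

**Step 5: the complexity.** Fix $\omega\in\Omega$, and interpret an empty maximum as zero. Since $\Psi\ge0$, Jensen's inequality gives
$$\lambda\,\mathbb E\max_{\sigma\text{ not exceptional}}(h^\sigma\cdot\xi)_+\le\mathbb E\Psi+\log(1+2^de^{2d})\le7d .$$
Each $h^\sigma\cdot\xi$ is a centered Gaussian with variance at most $2c^2$, so
$$\mathbb E\max_{\sigma\text{ exceptional}}(h^\sigma\cdot\xi)_+\le2c\sqrt{\log(M+1)}\lesssim c^{3/2}.$$
Substituting into (10) and using $d\ge c^2$,
$$\mathfrak R_n\lesssim\frac1{\sqrt n}\Big(\frac d{c\lambda}+\sqrt c\Big)\lesssim\max\Big\{\frac1{\sqrt c},\frac kc\Big\}\sqrt{\frac dn}.\qquad\square$$
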